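\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\numberwithin{equation}{section}

\title[Pole placement by continuous feedback]{Controllability and pole placement by continuous feedback in an ergodic framework}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study linear control systems $\dot x=A(\theta_t\omega)x+B(\theta_t\omega)u$ with integrable coefficients, driven by an aperiodic ergodic flow on a Polish space. We prove that almost sure complete controllability is equivalent to the following property: for every integrable matrix function $\Lambda$ there is a bounded \emph{continuous} gain $F(\omega)$ whose closed loop is reduced to $\dot z=\Lambda(\theta_t\omega)z$ by a measurable change of variables, of subexponential growth along almost every orbit. Without assuming controllability, we determine all the Lyapunov spectra, and all the almost sure nonuniform dichotomy spectra, that bounded continuous gains can assign. Examples show that in the reduction theorem the gain cannot always be H\"older continuous, and that the change of variables cannot always be bounded with bounded inverse, even under uniform complete controllability.
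\end{abstract}

\maketitle

\section{Introduction}
The pole placement theorem makes two assertions about a controllable system: the spectrum of the closed loop can be chosen freely, and this can be done by a gain of the same kind as the coefficients. Constant systems have constant gains \cite{Wonham} and periodic systems have periodic gains \cite{Brunovsky}. This article proves both assertions for the systems
\begin{equation}\label{control}
\dot x(t)=A(\theta_t\omega)x(t)+B(\theta_t\omega)u(t),\qquad x(t)\in\R^n,\quad u(t)\in\R^p,
\end{equation}
where $A$ and $B$ are integrable and $\theta$ is an aperiodic ergodic flow on a space $\Omega$. Each $\omega\in\Omega$ gives a nonautonomous control system, called a \textit{realization}. Typical cases are stationary random coefficients and linearizations along the trajectories of a chaotic attractor. These are the systems in which nonuniform exponential behavior arises naturally \cite{BP}.

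A function $F$ on $\Omega$ defines the input $u(t)=-F(\theta_t\omega)x(t)$ and the \textit{closed loop}
\begin{equation}\label{closed}
\dot x=[A(\theta_t\omega)-B(\theta_t\omega)F(\theta_t\omega)]x .
\end{equation}
We ask that $F$ be bounded and continuous. One controller then serves all the realizations, and a small error in measuring the driving state causes only a small error in the gain.

Huerta, Monz\'on and Robledo \cite{HMR} studied feedback stabilization under nonuniform controllability hypotheses. In their last section they ask which sets can be assigned as the nonuniform dichotomy spectrum of the closed loop. We answer this question for almost every realization of \eqref{control}, with gains of the above kind.

\subsection{Novelty of this work}
Under the hypotheses (S1)--(S2) below, our main result (Theorem \ref{main}) states that if \eqref{control} is almost surely controllable, then a bounded continuous gain makes \eqref{closed} equivalent to \emph{any} prescribed integrable linear system over the same flow. The equivalence is a measurable change of variables, which is a nonuniform kinematic similarity along almost every orbit. The poles are only one of the invariants that can be assigned in this way. No quantitative estimate on the gramian is assumed.

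The second result (Theorem \ref{poles}) drops controllability. The attainable Lyapunov spectra are exactly those that contain the uncontrollable exponents.

The difficulty is the continuity of the gain. Lyapunov exponents depend discontinuously on the coefficients, even in the uniform norm \cite{Bochi}, so approximating a suitable measurable gain by a continuous one may destroy the spectrum. Our third result (Theorem \ref{repair}) deals with this. Under a condition that we call \textit{looseness}, sufficiently rare errors in a matrix cocycle, with a common integrable bound, can be cancelled exactly by uniformly small corrections.

\subsection{Notations and basic settings}
We assume throughout:
\begin{itemize}
\item[\textbf{(S1)}] $\Omega$ is a Polish space, $\theta$ is a Borel flow on $\Omega$, and $\mu$ is an ergodic invariant probability measure that is \textit{aperiodic}, that is, not carried by a fixed point or a periodic orbit.
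\item[\textbf{(S2)}] $A\colon\Omega\to M_{n\times n}(\R)$ and $B\colon\Omega\to M_{n\times p}(\R)$ are Borel and $\mu$--integrable.
\end{itemize}
A \textit{gain} is a bounded Borel map $F\colon\Omega\to M_{p\times n}(\R)$, and $\|F\|_\infty$ is the supremum of $\|F\|$ over all of $\Omega$. For integrable $V$, the fundamental matrix of $\dot x=V(\theta_t\omega)x$ that equals $I$ at $t=0$ is $\Phi_V(t,\omega)$. Invariant null sets are discarded without mention.

We use the euclidean norm and its operator norm. Positive definite matrices are symmetric, and $\GL^+(r)$ is the group of real $r\times r$ matrices with positive determinant. We measure matrices in two ways:
\[
\varrho(g)=\log\max\{\|g\|,\|g^{-1}\|\},\qquad d(g)=\inf\int_0^1\|\dot g_tg_t^{-1}\|\,dt .
\]
The first is defined on $\GL(r)$. The second is defined on $\GL^+(r)$, the infimum being over piecewise $C^1$ paths from $I$ to $g$. Both are continuous and subadditive under products, and
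\[
\varrho(g)\le d(g)\le\varrho(g)+\pi,\qquad \|g-I\|\le e^{d(g)}-1,\qquad d(hgh^{-1})\le e^{2\varrho(h)}d(g).
\]
The set $\{d\le\delta\}$ is compact and $\{d<\delta\}$ is connected. If $d(g)<j\delta$, then $g$ is a product of $j$ factors with $d\le\delta$.

Choices depending on a point are made from a countable set, or from nonempty compact sets that depend on the point in a Borel way. They are always taken Borel.

\subsection{Structure of the article}
Section 2 recalls the basic notions and the earlier results. Section 3 studies corrections of cocycles in discrete time and involves no control theory. Section 4 contains the pole placement theorems and two examples. Section 5 lists some open questions.

\section{Controllability and pole placement: basic notions and ergodic preliminaries}

\subsection{Controllability}
A realization is \textit{controllable at time $t_0$} if every state at time $t_0$ can be driven to the origin in finite time by a bounded measurable input. It is \textit{completely controllable} (CC) if this holds for all $t_0\ge0$. As $B$ may be unbounded, we use the weight $\phi=(1+\|B\|)^{-1}$ in the gramian:
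\[
W(\omega,\sigma)=\int_0^\sigma\phi(\theta_t\omega)\,\Phi_A(t,\omega)^{-1}B(\theta_t\omega)B(\theta_t\omega)^T\Phi_A(t,\omega)^{-T}dt .
\]
The states that can be driven to the origin from time $0$ form the subspace $\cC(\omega)=\bigcup_{\sigma>0}\operatorname{Im}W(\omega,\sigma)$.

\begin{lemma}\label{bundle}
The dimension of $\cC(\omega)$ equals a constant $r$ on an invariant set of full measure. There, $\Phi_{A-BF}(t,\omega)\cC(\omega)=\cC(\theta_t\omega)$ for every gain $F$, and the maps induced on the quotients $\R^n/\cC(\omega)$ do not depend on $F$.
\end{lemma}

\begin{proof}
For $t\ge0$ we have $\Phi_A(t,\omega)^{-1}\cC(\theta_t\omega)\subset\cC(\omega)$. Thus $\dim\cC$ is nonincreasing along orbits. By invariance of $\mu$ it is constant along almost every orbit, and by ergodicity it is almost surely constant. The inclusion is therefore an equality. Moreover $\operatorname{Im}B(\theta_t\omega)\subset\cC(\theta_t\omega)$ for almost every $t$, and variation of constants gives the rest.
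\end{proof}

The $n-r$ Lyapunov exponents of the quotient are called the \textit{uncontrollable exponents}. Almost every realization is CC if and only if $r=n$, and this holds as soon as one matrix $W(\omega,\sigma)$ is invertible on a set of positive measure.

\subsection{Feedback assignability}
For a single nonautonomous system, Ikeda, Maeda and Kodama \cite{Ikeda} showed that CC is equivalent to stabilizability with arbitrary decay. Anderson, Ilchmann and Wirth \cite{AIW} related CC to the assignment of the largest Lyapunov exponent. Nonuniform gramian estimates were introduced in \cite{HMR}, and dual and converse statements appear in \cite{HM1,HM2}. Those three articles concern upper bounds on the solutions.

The results on the whole spectrum that we know of assume Kalman's \textit{uniform complete controllability} (UCC). For bounded coefficients this means a uniform lower bound on the gramians over all intervals of some fixed length. Under UCC the uniform dichotomy spectrum can be assigned \cite{Babiarz}, and there is a theory of assignment up to Lyapunov transformations \cite{Kozlov,MP}. These gains are constructed as functions of time, for one system. Gains that are continuous on a compact driving space were obtained by Johnson and Nerurkar \cite{JN} for the stabilization problem, again in a uniformly controllable setting.

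The assignment of the transition matrix on a finite interval was studied by Abdelgalil and Georgiou \cite{AG} and by Liu, Zhang and Tsiotras \cite{LZT}. We will use their construction, which rests on the following fact.

\begin{proposition}[Ballantine \cite{Ballantine}]\label{ballantine}
Every matrix in $\GL^+(r)$ is a product of five positive definite matrices.
\end{proposition}

\subsection{Nonuniform dichotomy and kinematic similarity}
A linear system with transition matrix $\Phi(t,s)$ has a \textit{nonuniform exponential dichotomy} on $[0,+\infty)$ if there are invariant projectors $P(s)$ and constants $\mathcal M\ge1$ and $0\le\varepsilon<\lambda$ such that
\begin{align*}
\|\Phi(t,s)P(s)\|&\le\mathcal Me^{\varepsilon s}e^{-\lambda(t-s)}&&(t\ge s\ge0),\\
\|\Phi(t,s)[I-P(s)]\|&\le\mathcal Me^{\varepsilon s}e^{-\lambda(s-t)}&&(s\ge t\ge0).
\end{align*}
The spectrum $\Sigma_{NU}(V,\omega)$ is the set of $\gamma\in\R$ for which $\dot x=[V(\theta_t\omega)-\gamma I]x$ has no such dichotomy. Requiring $\varepsilon=0$ defines the uniform spectrum $\Sigma_U(V,\omega)$. The next lemma is a standard consequence of Oseledets' theorem, for which we refer to \cite{Arnold,BP}.

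\begin{lemma}\label{spectrum}
If $V$ is integrable, then $\Sigma_{NU}(V,\omega)$ is the set of Lyapunov exponents of $V$ for almost every $\omega$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the Oseledets projector at $\omega$ for the exponent $\lambda_i$. For each $\varepsilon>0$ there is $C$ with
\[
\|\Phi_V(t,\omega)\Pi_i\Phi_V(s,\omega)^{-1}\|\le Ce^{\lambda_i(t-s)+\varepsilon(t+s)}\qquad(t,s\ge0).
\]
Since $t+s\le|t-s|+2s$, there is a dichotomy whenever $\gamma$ is not an exponent. If $\gamma$ is an exponent, the shifted system has a solution with $\log|x(t)|=o(t)$. A dichotomy would give $|[I-P(0)]x(0)|\le\mathcal Me^{(\varepsilon-\lambda)t}|x(t)|\to0$. Then $x$ would decay exponentially, a contradiction.
\end{proof}

\begin{definition}
Two integrable maps $V,\Lambda\colon\Omega\to M_{n\times n}(\R)$ are \textbf{cohomologous}, written $V\sim\Lambda$, if there is a Borel map $X\colon\Omega\to\GL(n)$ such that, for almost every $\omega$,
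\[
\Phi_V(t,\omega)=X(\theta_t\omega)\Phi_\Lambda(t,\omega)X(\omega)^{-1}\quad\text{for all }t\in\R.
\]
\end{definition}

\begin{remark}\label{tempered}
The increments of $\varrho(X)$ along an orbit are bounded by the integrals of $\|V\|+\|\Lambda\|$. By Birkhoff's theorem $\varrho(X(\theta_t\omega))/t$ has a limit almost surely, and by recurrence the limit is $0$. Thus $\|X(\theta_t\omega)^{\pm1}\|\le C(\omega,\varepsilon)e^{\varepsilon|t|}$ for every $\varepsilon>0$, and $x=X(\theta_t\omega)z$ is a kinematic similarity with arbitrarily small nonuniformity. It preserves the Lyapunov exponents and maps Oseledets spaces to Oseledets spaces. The same holds in discrete time.
\end{remark}

\section{Corrections of cocycles in a nonuniform framework}

In this section $T$ is an invertible ergodic transformation of a nonatomic standard probability space $(Y,\nu)$. A \textit{cocycle} is a Borel map $M\colon Y\to\GL(r)$ with $\varrho(M)$ integrable. Its products are $M^{(j)}(y)=M(T^{j-1}y)\cdots M(y)$, with the usual meaning for $j\le0$. For a Borel map $X\colon Y\to\GL(r)$ put
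\[
(X\cdot M)(y)=X(Ty)M(y)X(y)^{-1}.
\]
We write $N\sim M$ if $N=X\cdot M$ for some $X$. A \textit{correction} replaces $M$ by the pointwise product $Mg$, where $g\colon Y\to\GL^+(r)$. We say that $g(y)$ is \textit{inserted} at $y$.

If $\nu(K)>0$, then $T_K$ is the first return map to $K$. The \textit{column} over $y\in K$ is its orbit before the first return, and $M_K(y)$ is the product of $M$ along that column. A conjugacy between $M_K$ and $N_K$ extends along the columns to one between $M$ and $N$.

\subsection{Bounded corrections}
We need three elementary tools.

The first is a shrinking map. Let $c>0$ and let $J=OP$ be the polar decomposition of $J\in\GL^+(r)$. Put $\mathsf S_c(J)=I$ if $\varrho(J)\le c$, and $\mathsf S_c(J)=P^{1-c/\varrho(J)}$ otherwise. This map preserves block diagonal forms, and
\begin{equation}\label{shrink}
\varrho(\mathsf S_c(J))=(\varrho(J)-c)^+,\qquad\varrho(\mathsf S_c(J)J^{-1})\le c .
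\end{equation}

The second is Loynes' stationary queue \cite{Loynes}. For integrable $f$ with $\int f\,d\nu<0$, put $Q_f(y)=\sup_{j\ge0}\sum_{i=1}^jf(T^{-i}y)$. Then
\begin{equation}\label{queue}
Q_f(Ty)=(Q_f(y)+f(y))^+ .
\end{equation}
By Birkhoff's theorem the supremum is attained at some $j$, and then $Q_f(T^{-j}y)=0$. So $Q_f$ is finite and vanishes on a set of positive measure.

The third is the Lyapunov inner product \cite{BP}. If the exponents of a cocycle $N$ lie in $(-\varepsilon/2,\varepsilon/2)$, then $P(y)=\sum_{j\in\mathbb Z}e^{-\varepsilon|j|}N^{(j)}(y)^TN^{(j)}(y)$ converges and
\begin{equation}\label{lyap}
e^{-\varepsilon}P(y)\le N(y)^TP(Ty)N(y)\le e^{\varepsilon}P(y).
\end{equation}
In particular $\varrho(P^{1/2}\cdot N)\le\varepsilon/2$.

\begin{lemma}\label{bounded}
If $M,N$ are cocycles with $\det M\det N>0$, then $Mg\sim N$ for some $g\colon Y\to\GL^+(r)$ with $d(g)$ bounded.
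\end{lemma}

\begin{proof}
Let $E=\diag(\sgn\det M,1,\dots,1)$, take $c>\int\varrho(M)\,d\nu$, and put $f=\varrho(M)-c$. Set $J=I$ at the zeros of $Q_f$ and continue forward by
\[
X(Ty)=M(y)J(y)E(y)^{-1},\qquad J(Ty)=\mathsf S_c(X(Ty)).
\]
By \eqref{shrink} and \eqref{queue} we have $\varrho(J)\le Q_f$, so the recursion returns $J=I$ at the next zero. Hence $J$ and $X$ are well defined almost everywhere, with positive determinant. The map $g_1=JX^{-1}$ satisfies $\varrho(g_1)\le c$ and $Mg_1=X\cdot E$.

Choose $K$ of positive measure on which $\varrho(X)$ is bounded. By \eqref{lyap} with $\varepsilon$ large, $N_K$ is cohomologous to a cocycle $\widehat N$ over $T_K$ with $\varrho(\widehat N)$ bounded and $\det\widehat N\det N_K>0$. Put $g_2=XE_K^{-1}\widehat NX^{-1}$ on $K$ and $g_2=I$ elsewhere. Then $\det g_2>0$, the function $\varrho(g_2)$ is bounded, and $(Mg_1g_2)_K=X\cdot\widehat N$. Take $g=g_1g_2$.
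\end{proof}

\subsection{Loose cocycles: definition and consequences}
Let $M$ have exponents $\lambda_1>\dots>\lambda_k$ with multiplicities $r_1,\dots,r_k$. Choose a Borel frame $H(y)\in\GL(r)$ that maps the $i$-th summand of $\R^{r_1}\oplus\dots\oplus\R^{r_k}$ isometrically onto the $i$-th Oseledets space. Then $M=H\cdot D$, where $D=\diag(D_1,\dots,D_k)$ and $\varrho(D)\le\varrho(M)$. All the exponents of $D_i$ equal $\lambda_i$.

Let $\UU^-$ and $\UU^+$ be the groups of lower and upper block triangular matrices with identity diagonal blocks. Let $\LL$ be the group of block diagonal matrices in $\GL^+(r)$, and $\LL^0$ the subgroup where every block has positive determinant.

We call $w\in\GL^+(r)$ \textit{factorable} if its leading principal minors of orders $r_1+\dots+r_i$, $1\le i<k$, are nonzero. Their signs form a vector $s(w)\in\{\pm1\}^{k-1}$. The factorable matrices form the open dense set $\UU^-\LL\UU^+$. If $w$ is factorable, $q\in\UU^-\LL$ and $v\in\UU^+$, then
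\begin{equation}\label{signs}
s(qwv)=s(q)s(w).
\end{equation}
On $\LL$, the map $s$ is a surjective homomorphism with kernel $\LL^0$.

\begin{definition}
A sign vector $s_0$ is \textbf{$\delta$--available} for $M$ if, for all $y$ in a set of positive measure, there is $g$ with $d(g)<\delta$ such that $H(y)^{-1}gH(y)$ is factorable with sign vector $s_0$. The cocycle $M$ is \textbf{$\delta$--loose} if the $\delta$--available vectors generate $\{\pm1\}^{k-1}$.
\end{definition}

Informally, small insertions are able to reverse the orientations of the Oseledets spaces. This is needed because a rare error may reverse them too.

\begin{remark}\label{persist}
Any frame adapted to the Oseledets splitting gives the same sign vectors. Every cocycle is $\delta$--loose for some finite $\delta$, because $s$ is surjective on $\LL$. If $M$ is $\delta$--loose and $\nu\{X\ne I\}$ is small enough, then a cocycle $X\cdot M$ is also $\delta$--loose, since its Oseledets spaces are those of $M$ wherever $X=I$.
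\end{remark}

Fix a $\delta$--loose cocycle $M$. Inserting $g$ in $M$ amounts to inserting $u=H^{-1}gH$ in $D$. We call $u$ \textit{admissible at $y$} if $d(H(y)uH(y)^{-1})\le\delta$. Fix a set $K$ with $\nu(K)>3/4$ on which $\varrho(H)$ is bounded, and $\delta_1>0$ such that every $u$ with $d(u)\le\delta_1$ is admissible at all points of $K$.

For integers $a\le b$, let $\cR_y[a,b]$ be the compact set of products
\[
\tilde u_b\cdots\tilde u_a,\qquad \tilde u_j=D^{(j)}(y)^{-1}u_jD^{(j)}(y),\quad u_j\text{ admissible at }T^jy .
\]
These are the total effects, seen from time $0$, of admissible insertions at the times $a,\dots,b$. Effects on disjoint time intervals multiply, with later times on the left. We use the same notation for the integers of an open interval.

\begin{lemma}\label{reach}
There is $c>0$ such that the following hold for almost every $y$.
\begin{itemize}
\item[a)] Each compact subset of $\UU^-$ lies in $\cR_y[1,b]$ for some $b$, and each compact subset of $\UU^+$ lies in $\cR_y[-b,-1]$ for some $b$.
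\item[b)] For each $a$ there is $b$ such that $\cR_y[a,b]$ meets every coset of $\LL^0$ in $\LL$.
\item[c)] For all large $\ell$, the set $\cR_y(\ell/3,2\ell/3)$ contains every $l\in\LL^0$ with $\varrho(l)\le2c\ell$.
\end{itemize}
In particular, each element of $\LL\UU^-=\UU^-\LL$ lies in $\cR_y[1,b]$ for some $b$.
\end{lemma}

\begin{proof}
a) As $j\to+\infty$, the matrix $D^{(j)}(y)vD^{(j)}(y)^{-1}$ tends to $I$ uniformly for $v$ in a compact subset of $\UU^-$. Insert it at a late visit to $K$. For $\UU^+$ let $j\to-\infty$.

\smallskip
b) Let $s_0$ be $\delta$--available. At the points $y'$ of a set of positive measure there is an admissible $w=v^-lv^+$ with $v^\pm\in\UU^\pm$, $l\in\LL$ and $s(l)=s_0$. By a), the matrix $l=(v^-)^{-1}w(v^+)^{-1}$ lies in $\cR_{y'}[-b',b']$, and we may take $b'$ constant on a subset of positive measure. The orbit of $y$ visits this subset at arbitrarily late times, and conjugation by $D^{(j)}(y)$ preserves $\LL$ and $s$. Successive disjoint time intervals then give all products of available vectors.

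\smallskip
c) We use block diagonal insertions at points of $K$, each block having $d\le\delta_1$. They are admissible, so we can treat one block at a time. Let $N$ be the induced cocycle $(D_i)_K$, divided by the positive constant that makes its exponents zero.

We first make $N$ isometric by a small correction, following the idea of Bochi and Navas \cite{BN}. Take $P$ as in \eqref{lyap} and put $P'(y)=N(y)^TP(T_Ky)N(y)$. In a suitable orthonormal basis $P(y)=\Delta^2$, where $\Delta$ is diagonal with nonincreasing positive entries. Write the Cholesky factorization $\Delta^{-1}P'\Delta^{-1}=R^TR$, with $R$ upper triangular. By \eqref{lyap}, $R\to I$ as $\varepsilon\to0$, uniformly in $y$. The matrix $u_0=\Delta^{-1}R^{-1}\Delta$ satisfies $u_0^TP'u_0=P$. By the ordering of $\Delta$, the entries of $u_0-I$ are no larger in modulus than those of $R^{-1}-I$. We can therefore fix $\varepsilon$ so that $d(u_0)\le\delta_1/2$ everywhere. The matrix
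\[
O(y)=P(T_Ky)^{1/2}N(y)u_0(y)P(y)^{-1/2}
\]
is orthogonal.

Choose $K'\subset K$ of positive measure on which $\varrho(P)$ is bounded. There is $\delta_2>0$ such that $u=u_0P^{-1/2}vP^{1/2}$ has $d(u)\le\delta_1$ on $K'$ whenever $d(v)\le\delta_2$. Inserting $u$ instead of $u_0$ replaces $O$ by $Ov$.

Let $t_1<t_2$ be the first and last visits of $y$ to $K'$ during $(\ell/3,2\ell/3)$, and let $P_1,P_2$ be the values of $P$ there. Let $N_*$ and $O_*$ be the products of $N$ and $O$ from $t_1$ to $t_2$. The number of visits to $K'$ in $[t_1,t_2)$ is $j=(\nu(K')/3+o(1))\ell$. Since $d$ is invariant under orthogonal conjugation, insertions in $[t_1,t_2)$ turn $N_*$ into any matrix
\[
P_2^{-1/2}O_*vP_1^{1/2}\qquad\text{with }d(v)<j\delta_2 .
\]
To produce the block $l_i$ of $l$, this must equal $N_*l'$, where $l'=D_i^{(t_1)}(y)\,l_i\,D_i^{(t_1)}(y)^{-1}$. The required $v$ has positive determinant. As $\varrho(N_*)=o(\ell)$ and $\varrho(l')\le\varrho(l)+o(\ell)$, it satisfies $d(v)\le\varrho(l)+o(\ell)$, with an error independent of $l$. Any $c<\delta_2\nu(K')/6$ works for this block, and we take the smallest of the values chosen for the $k$ blocks.

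The last assertion follows by using a), b) and c) on successive time intervals.
\end{proof}

Looseness can be improved as much as we wish, at a cost that does not depend on the improvement.

\begin{lemma}\label{improve}
Let $M$ be $\delta$--loose and let $\delta',\eta>0$. There are $g$ and $X$ with $d(g)\le\delta$ and $\nu\{X\ne I\}<\eta$ such that $Mg=X\cdot M$ and $Mg$ is $\delta'$--loose.
\end{lemma}

\begin{proof}
Let $w$ be factorable and admissible at $y$, and write $w=qv$ with $q\in\UU^-\LL$ and $v\in\UU^+$. By Lemma \ref{reach}, $v^{-1}\in\cR_y[-b,-1]$ and $q^{-1}\in\cR_y[1,b]$ for some $b$. Make these insertions, together with $w$ at time $0$. Their total effect is $q^{-1}wv^{-1}=I$.

If this is done on pairwise disjoint orbit segments, the resulting cocycle is $X\cdot M$, with $X=I$ outside the segments and $X(y)=H(y)v^{-1}H(y)^{-1}$ at a center $y$. Hence $H(y)v^{-1}$ is a frame adapted to the new Oseledets splitting. Let $w'$ be another factorable matrix, and put $h=H(y)wH(y)^{-1}$ and $h'=H(y)w'H(y)^{-1}$. In the new frame, $h^{-1}h'$ has matrix $q^{-1}w'v^{-1}$. By \eqref{signs}, its sign vector is $s(w)s(w')$.

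Now let $s_0$ be $\delta$--available, and let $y$ lie in the corresponding set. The ball $\{d<\delta\}$ is open and connected, and factorable matrices are open and dense. So the ball contains rational matrices $h_0=I,h_1,\dots,h_m$ such that each $w_i=H(y)^{-1}h_iH(y)$ is factorable, $s(w_m)=s_0$, and $d(h_i^{-1}h_{i+1})<\delta'$. By countability we may assume that the $h_i$, the vectors $s(w_i)$ and a common value of $b$ are constant on a set of positive measure.

For each available $s_0$ and each $i<m$, perform the above operation with $w=w_i$ on a subset of positive measure. Since $T$ is aperiodic, these finitely many subsets can be chosen so that all the segments are disjoint and have total measure less than $\eta$. Every vector $s(w_i)s(w_{i+1})$ is then $\delta'$--available for the new cocycle, and their product over $i$ is $s_0$.
\end{proof}

\subsection{Exact cancellation of rare errors}
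The bound in the next lemma does not depend on the matrix $\Gamma$, which will be a product of arbitrary length.

\begin{lemma}\label{sandwich}
There is $\beta=\beta(r,\delta_1)$ with the following property. For every $\Gamma\in\GL(r)$ there are $w,w'$ with $d(w),d(w')\le\delta_1$ and $v^\pm\in\UU^\pm$ with $\varrho(v^\pm)\le\beta$ such that $v^-w\Gamma w'v^+$ is block diagonal.
\end{lemma}

\begin{proof}
Let $\Xi_j$ be an operator of norm one on $\wedge^j\R^r$ and let $e=e_1\wedge\dots\wedge e_j$. The polynomial $p_j(w,w')=\langle(\wedge^jw)\Xi_j(\wedge^jw')e,e\rangle$ is not identically zero, because decomposable vectors span $\wedge^j\R^r$. Thus the maximum of $\min_{1\le j\le r}|p_j|$ over $d(w),d(w')\le\delta_1$ is positive. By compactness it has a positive lower bound independent of $\Xi_1,\dots,\Xi_r$.

Taking $\Xi_j=\wedge^j\Gamma/\|\wedge^j\Gamma\|$, we find $w,w'$ such that each leading minor of $w\Gamma w'$ is, in modulus, at least a fixed multiple of every minor of the same order. The entries of the unitriangular factors in the Gauss decomposition of $w\Gamma w'$ are quotients of a minor by the leading minor of the same order. So these factors and their inverses are bounded. It remains to move their diagonal blocks into the middle factor.
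\end{proof}

\begin{theorem}\label{repair}
Let $M$ be a $\delta$--loose cocycle and let $\psi$ be integrable. Let $M_m$ be cocycles with
\[
\varrho(M_m)\le\psi,\qquad\det M_m\det M>0,\qquad\nu\{M_m\ne M\}\to0 .
\]
Then for all large $m$ there are $g_m$ and $X_m$ such that
\[
d(g_m)\le\delta,\qquad M_mg_m=X_m\cdot M,\qquad\nu\{X_m\ne I\}\to0 .
\]
\end{theorem}

\begin{proof}
We may assume $\psi\ge\varrho(M)$. All matrices are written in the frame $H$. Corrections will be made on long orbit segments. Each such segment puts the neighboring errors in block diagonal form and removes a fixed amount of the accumulated error.

\smallskip
\noindent\textit{Step 1: Choice of the segments.}
Let $Y_\ell$ be the set of $y\in K\cap T^{-\ell}K$ for which admissible insertions at the times $0,\dots,\ell$ can turn $D^{(\ell)}(y)$ into any matrix
\begin{equation}\label{station}
w'v^+D^{(\ell)}(y)\,l\,v^-w,
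\end{equation}
where $w,w',v^\pm$ obey the bounds of Lemma \ref{sandwich}, $l\in\LL$ and $\varrho(l)\le c\ell$.

Lemma \ref{reach} produces \eqref{station} as follows. Insert $w$ at time $0$, and obtain $v^-$ during an interval $[1,b]$. During an interval $[b+1,b']$ obtain an element $l_1$ in the coset of $l$, taken from a finite list that depends only on $y$. Obtain $ll_1^{-1}\in\LL^0$ during $(\ell/3,2\ell/3)$. Obtain $v^+$ by part a) at the point $T^\ell y$, during an interval $[\ell-b'',\ell-1]$, and insert $w'$ at time $\ell$. With probability tending to one as $\ell\to\infty$, these intervals are disjoint, $\varrho(l_1)\le c\ell$, and part c) applies. As $\nu(K)>3/4$, we get $\nu(Y_\ell)>1/2$ for large $\ell$.

Take a Rokhlin tower of height $\ell+1$ and measure greater than $3/4$. One of its levels meets $Y_\ell$ in a set $Z$ with $1/(8\ell)\le\nu(Z)\le1/\ell$. The return time $t(z)$ to $Z$ exceeds $\ell$.

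Conjugation by $D^{(j)}(y)$ increases the size $\varrho$ of a block diagonal matrix by at most
\[
\varphi_j(y)=\max_i\log\big(\|D_i^{(j)}(y)\|\,\|D_i^{(j)}(y)^{-1}\|\big).
\]
This sequence is nonnegative and subadditive, and $\frac1j\int\varphi_j\,d\nu\to0$ by Kingman's theorem. Put $\varphi(z)=\varphi_{t(z)}(z)$. For $j<\ell$, cut each column into pieces of length $j$ and two shorter end pieces, and average over the $j$ possible positions of the cuts. This gives
\[
\int_Z\varphi\,d\nu\le\frac1j\int_Y\varphi_j\,d\nu+\sum_{i=-j}^{j-1}\int_{T^iZ}\varphi_1\,d\nu .
\]
Choose $j$ and then $\ell$ so large that the right side is less than $c/8$. Then $f=\varphi-c\ell$ satisfies $\int_Zf\,d\nu<0$. The number $\ell$ and the set $Z$ are now fixed, independently of $m$.

\smallskip
\noindent\textit{Step 2: Block diagonal form of the errors.}
Call $z\in Z$ \textit{active} if $M_m=M$ at $z,\dots,T^{\ell-1}z$. Call it \textit{regular} if $M_m=M$ on its whole column and $T_Zz$ is active.

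Let $z,z'$ be consecutive active points of an orbit. Let $\Gamma$ and $\Gamma'$ be the products of $M$ and $M_m$ from $T^\ell z$ to $z'$, in the frame $H$. If $z$ is regular, then $z'=T_Zz$ and $\Gamma'=\Gamma$, and we put $\alpha^-(z')=\alpha^+(z)=I$. Otherwise no point of $Z$ from $z$ up to, but excluding, $z'$ is regular. In that case apply Lemma \ref{sandwich} to $\Gamma'$ and put $\alpha^-(z')=v^-w$ and $\alpha^+(z)=w'v^+$. In both cases
\[
\Gamma''=\alpha^-(z')\Gamma'\alpha^+(z)
\]
is block diagonal and $\det\Gamma''\det\Gamma>0$. Hence
\[
\mathsf T_z(J)=\Gamma''D^{(\ell)}(z)\,J\,\big(\Gamma D^{(\ell)}(z)\big)^{-1}
\]
maps $\LL$ to itself.

If $z$ is regular, $\mathsf T_z$ increases $\varrho$ by at most $\varphi(z)$. Otherwise, since $T^\ell z$ and $z'$ lie in $K$, it increases $\varrho$ by at most the sum of
\[
\Psi(\zeta)=C+2\sum_{i<t(\zeta)}\psi(T^i\zeta)
\]
over the points $\zeta\in Z$ from $z$ up to, but excluding, $z'$. Here $C>0$ does not depend on $m$. Put $f_m=f$ at regular points and $f_m=\Psi$ at the other points of $Z$. Since $\Psi$ is integrable on $Z$ and the nonregular points have measure tending to zero, $f_m\to f$ in $L^1(Z)$. We take $m$ so large that $\int_Zf_m\,d\nu<0$.

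\smallskip
\noindent\textit{Step 3: The conjugacy.}
Consider the queue $Q_{f_m}$ over $T_Z$. As $\Psi>0$, each of its zeros follows a regular point and is therefore active. Set $J=I$ at these zeros, and continue along consecutive active points by
\[
J(z')=\begin{cases}\mathsf S_{c\ell}\big(\mathsf T_z(J(z))\big)&\text{if $z$ is regular,}\\ \mathsf T_z(J(z))&\text{otherwise.}\end{cases}
\]
By \eqref{shrink}, \eqref{queue} and Step 2 we have $\varrho(J)\le Q_{f_m}$. The recursion thus returns $I$ at the next zero, and $J$ is well defined. Put $l(z')=J(z')\,\mathsf T_z(J(z))^{-1}$, so that $l(z')\in\LL$ and $\varrho(l(z'))\le c\ell$.

At each active $z$, use \eqref{station} to turn $D^{(\ell)}(z)$ into $\alpha^+(z)D^{(\ell)}(z)l(z)\alpha^-(z)$. Insert nothing when $\alpha^+(z)=l(z)=\alpha^-(z)=I$, and nothing outside these segments. This defines $g_m$, with $d(g_m)\le\delta$. For $X(z)=\alpha^-(z)^{-1}l(z)^{-1}J(z)$ we have
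\[
\big[\Gamma'\alpha^+(z)D^{(\ell)}(z)l(z)\alpha^-(z)\big]X(z)=X(z')\,\Gamma D^{(\ell)}(z).
\]
The bracket is the corrected product from $z$ to $z'$. So $HXH^{-1}$ is a conjugacy between the cocycles induced on the active set. It extends to $X_m$ with $M_mg_m=X_m\cdot M$.

\smallskip
\noindent\textit{Step 4: The conjugacy is usually the identity.}
Choose $\gamma>0$ with $\int_Z(f+\gamma)\,d\nu<0$, and let $Z_0$ be the zero set of $Q_{f+\gamma}$. A point of $Z_0$ is a zero of $Q_{f_m}$ if all its backward averages of $|f_m-f|$ are at most $\gamma$. By the maximal ergodic inequality, the remaining part of $Z_0$ has measure tending to zero.

For $y\in Y$, let $z\in Z$ be the base of its column, and let $z_0$ be the last visit to $Z_0$ strictly before $z$. These points do not depend on $m$. With probability tending to one, $Q_{f_m}(z_0)=0$ and all the points of $Z$ from $z_0$ to $z$ inclusive are regular. In that case $J(z)=l(z)=\alpha^\pm(z)=I$, and therefore $X_m(y)=I$.
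\end{proof}

\section{Pole placement for systems driven by an ergodic flow}

\subsection{Assignment of the closed loop and of its nonuniform spectrum}

\begin{theorem}\label{main}
Under \textbf{(S1)--(S2)}, the following properties are equivalent:
\begin{itemize}
\item[i)] The realizations of \eqref{control} that are controllable at time $0$ have positive measure.
\item[ii)] Almost every realization is completely controllable.
\item[iii)] For every integrable $\Lambda\colon\Omega\to M_{n\times n}(\R)$ there is a bounded continuous gain $F$ with $A-BF\sim\Lambda$.
\item[iv)] For every nonempty set $\mathcal S\subset\R$ with at most $n$ points there is a bounded continuous gain $F$ with $\Sigma_{NU}(A-BF,\omega)=\mathcal S$ for almost every $\omega$.
\end{itemize}
When they hold, the gain in iii) and iv) can be chosen with $\mu\{F\ne0\}$ as small as desired.
\end{theorem}

\begin{theorem}\label{poles}
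Assume \textbf{(S1)--(S2)}, and let $r$ be as in Lemma \ref{bundle}. A list of $n$ real numbers is the Lyapunov spectrum of \eqref{closed}, with multiplicities, for some bounded continuous gain if and only if it consists of the $n-r$ uncontrollable exponents and $r$ arbitrary numbers. For such a gain, $\Sigma_{NU}(A-BF,\omega)$ is almost surely the set of entries of the list.
\end{theorem}

We make some comments before the proof.

\medskip
\noindent 1.- By Lemma \ref{spectrum}, the sets in iv) are the only possible ones. Theorem \ref{poles} and Lemma \ref{bundle} show that measurable gains assign no further spectra.

\medskip
\noindent 2.- The nonuniform complete controllability of \cite{HMR} implies CC, so Theorem \ref{main} applies if it holds with positive probability. Given $\lambda>0$, take $\Lambda=-(\lambda+1)I$. By Remark \ref{tempered}, one bounded continuous gain then gives
\[
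\|\Phi_{A-BF}(t,\omega)\Phi_{A-BF}(s,\omega)^{-1}\|\le\mathcal M(\omega,\varepsilon)e^{\varepsilon s}e^{-\lambda(t-s)}\qquad(t\ge s\ge0)
\]
for almost every $\omega$ and every $\varepsilon>0$.

\medskip
\noindent 3.- If the flow and the coefficients are continuous, then i) holds as soon as one gramian is invertible at one point of the support of $\mu$. The support may contain uncontrollable orbits.

\medskip
\noindent 4.- Aperiodicity cannot be omitted. Over a fixed point with $n=2$ and $p=1$, controllability of $(A-BF,B)$ excludes $\Lambda=0$. Under (S1), every Jordan form is attainable even with a single input.

\medskip
\noindent 5.- The gain uses only the present state $\theta_t\omega$ of the driving flow. If $\Omega$ is a space of coefficient paths, this state includes their future, as is also the case for Riccati gains.

\medskip
The case $A=0$, $B=I$ is a statement of ergodic theory.

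\begin{corollary}
Under \textbf{(S1)}, every integrable $\Lambda\colon\Omega\to M_{n\times n}(\R)$ is cohomologous to a bounded continuous one.
\end{corollary}

Results of this kind for additive cocycles, which correspond to $n=1$, are due to Kochergin \cite{Kochergin} and Rudolph \cite{Rudolph}. We do not know an earlier proof for matrices. Alternating Lusin approximations with small corrections, as we do below, is the classical scheme in the additive case. Theorem \ref{repair} makes it work without commutativity.

\subsection{Proof of Theorems \ref{main} and \ref{poles}}
If $r=0$, then $B=0$ almost everywhere and both theorems are immediate. Assume $r\ge1$. We proceed in four steps.

\medskip
\noindent\textit{Step 1: A cross section.}
Choose $\sigma>0$ and $a>1$ such that the set $\Omega_0$ defined by
\[
\int_0^\sigma(\|A\|+\|B\|)(\theta_t\omega)\,dt\le a,\qquad W(\omega,\sigma)\ge a^{-1}I\ \text{ on }\cC(\omega)
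\]
has measure greater than $5/6$. Then $\Omega_1=\bigcap_{i=0}^5\theta_{-i\sigma}\Omega_0$ has positive measure.

Fix $\eta\in(0,1)$. By Ambrose's theorem \cite{Ambrose} and Rokhlin's lemma, the flow is isomorphic to a special flow whose roof exceeds $6\sigma/\eta$. By Fubini's theorem, some translate of the base meets $\Omega_1$ in a set $Y$ of positive base measure. We use $Y$ as a new base, with normalized measure $\nu$, return time $\tau>6\sigma/\eta$ and return map $T$. Almost every point is uniquely of the form $\theta_ty$ with $y\in Y$ and $0\le t<\tau(y)$, and in these coordinates $\mu$ is a multiple of $\nu\times dt$. By (S1), the system $(Y,T,\nu)$ is as in Section 3.

The set $\mathcal W=\{\theta_ty:y\in Y,\ 0\le t<6\sigma\}$ has measure less than $\eta$. Fix an open set $\mathcal U\supset\mathcal W$ with $\mu(\mathcal U)<\eta$.

Identify each $\cC(y)$, $y\in Y$, with $\R^r$ by a Borel orthonormal basis, the standard one if $r=n$. A gain $G$ defines the cocycle
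\[
M_G(y)=\Phi_{A-BG}(\tau(y),y)\big|_{\cC(y)} .
\]
If $\|G\|_\infty\le R$, then $\varrho(M_G)$ is bounded by the integrable function
\[
\psi_R(y)=\int_0^{\tau(y)}(\|A\|+R\|B\|)(\theta_ty)\,dt .
\]
The sign of $\det M_G(y)$ does not depend on $G$, by continuity along the gains $sG$, $0\le s\le1$. If uniformly bounded gains $G_m$ converge to $G$ in measure, then $\int\|B\|\,\|G_m-G\|\,d\mu\to0$, and Gronwall's inequality gives $M_{G_m}\to M_G$ in measure.

\medskip
\noindent\textit{Step 2: Realization of corrections by feedback.}
The next lemma adds uniform bounds to the construction of \cite{AG,LZT}.

\begin{lemma}\label{realize}
Below, $g\colon Y\to\GL^+(r)$ is Borel.
\begin{itemize}
\item[a)] For each $b$ there is $R_0$ such that, if $d(g)\le b$, then $M_0g=M_G$ for a gain $G$ that vanishes outside $\mathcal W$ and has $\|G\|_\infty\le R_0$.
\item[b)] For each $R$ there is $\kappa\ge1$ such that, if $\|G\|_\infty\le R$ and $d(g)\le\delta\le1/\kappa$, then $M_Gg=M_{G'}$ for a gain $G'$ that equals $G$ outside $\mathcal W$ and has $\|G'-G\|_\infty\le\kappa\delta$.
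\end{itemize}
\end{lemma}

\begin{proof}
Fix $y$ and $G$. Write $\Phi_t=\Phi_{A-BG}(t,y)$, $\phi_t=\phi(\theta_ty)$ and $\tilde B_t=\Phi_t^{-1}B(\theta_ty)$. The range of $\tilde B_t$ lies in $\cC(y)$ for almost every $t$. On an interval $[t_0,t_1]$ put $W_t=\int_{t_0}^t\phi_s\tilde B_s\tilde B_s^Tds$, restricted to $\cC(y)$, and suppose that $W=W_{t_1}$ is invertible.

Call $h$ \textit{$W$--positive} if $x^TW^{-1}hx>0$ for all $x\ne0$. For such $h$, the matrix
\[
\Theta_t=I+W_tW^{-1}(h-I)
\]
is invertible for $t_0\le t\le t_1$. Indeed, $S=W_tW^{-1}$ is selfadjoint and satisfies $0\le S\le I$ for the inner product $\langle x,x'\rangle_W=x^TW^{-1}x'$. If $\Theta_tx=0$ and $\xi=(I-h)x$, then $x=S\xi$ and $hx=(S-I)\xi$. Thus $\langle x,hx\rangle_W\le0$, so $x=0$.

Let $\Pi$ be the orthogonal projection onto $\cC(y)$. On $[t_0,t_1)$ add to $G$ the gain
\begin{equation}\label{gain}
-\phi_t\tilde B_t^TW^{-1}(h-I)\Theta_t^{-1}\Pi\,\Phi_t^{-1}.
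\end{equation}
By differentiation, $\Phi_t\Theta_tx_0$ solves the new closed loop for every $x_0\in\cC(y)$. So $\Phi_t^{-1}x(t)$ is multiplied by $h$ across the interval. Note that $\|\phi_t\tilde B_t^T\|\le\|\Phi_t^{-1}\|$. Also, $\Theta_t^{-1}$ is uniformly bounded when $(W,h)$ ranges over a compact set of such pairs, because $0\le W_t\le W$.

\smallskip
a) Take $G=0$ and the six intervals $[(i-1)\sigma,i\sigma]$. Since $Y\subset\Omega_1$, their gramians $W_1,\dots,W_6$ lie in a fixed compact set of positive definite matrices. If $P$ is positive definite, then $WP$ and $PW^{-1}$ are $W$--positive. Hence the products $h_6\cdots h_1$, with $h_i$ being $W_i$--positive, include the set
\[
W_6\mathcal DW_5^{-1}\,W_4\mathcal DW_3^{-1}\,W_2\mathcal DW_1^{-1},
\]
where $\mathcal D$ consists of the products of two positive definite matrices. The identity $qPP'q^{-1}=(qPq^T)(q^{-T}P'q^{-1})$ shows that $\mathcal D$ is invariant under conjugation. So the displayed set is a translate of $\mathcal D^3$ by an element of $\GL^+(r)$. By Proposition \ref{ballantine} it is all of $\GL^+(r)$.

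Being $W$--positive is an open condition. A factorization $g=h_6\cdots h_1$ therefore extends to nearby data $(W_1,\dots,W_6,g)$, by changing only $h_1$. Finitely many such compact neighborhoods cover all the data that occur. This gives Borel factorizations for which \eqref{gain} is uniformly bounded.

\smallskip
b) We use the interval $[0,\sigma]$, and $C$ denotes constants that depend only on $a,\sigma,R$. As $y\in\Omega_0$, each $x_0\in\cC(y)$ is driven to zero at time $\sigma$ in \eqref{control} by an input with $|u(t)|+|x(t)|\le C|x_0|$. Then $v=u+Gx$ satisfies $|v|\le C|x_0|$ and $x_0=-\int_0^\sigma\tilde B_tv\,dt$. By the Cauchy--Schwarz inequality,
\[
|x_0|^4\le(x_0^TWx_0)\int_0^\sigma\phi_t^{-1}|v|^2dt\le C\,(x_0^TWx_0)|x_0|^2 .
\]
So $C^{-1}I\le W\le CI$. Every $h$ in a fixed neighborhood of $I$ is therefore $W$--positive, and \eqref{gain} is bounded by $C\|h-I\|$. Take $h=g(y)$.
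\end{proof}

\noindent\textit{Step 3: Construction of a continuous gain.}

\begin{proposition}\label{continuous}
For every cocycle $N\colon Y\to\GL(r)$ with $\det N\det M_0>0$ there is a bounded continuous gain $F$, vanishing outside $\mathcal U$, such that $M_F\sim N$.
\end{proposition}

\begin{proof}
By Lemma \ref{bounded}, $M_0g\sim N$ with $d(g)\le b_1$ for some constant $b_1$. By Remark \ref{persist}, $M_0g$ is $b_2$--loose for some $b_2$. Let $R_0$ be given by Lemma \ref{realize} a) for $b=b_1+b_2$. Let $R=R_0+1$, let $\kappa$ be given by Lemma \ref{realize} b), and put $\delta_j=2^{-j}/(8\kappa)$. Lemmas \ref{improve} and \ref{realize} a) now give a gain $G_0$ with $\|G_0\|_\infty\le R_0$ such that $M_{G_0}\sim N$ and $M_{G_0}$ is $\delta_0$--loose. Put $F_0=0$.

We construct continuous gains $F_j$ and Borel gains $G_j$, all vanishing outside $\mathcal U$, such that $M_{G_j}=X_j\cdot N$ is $\delta_j$--loose and
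\begin{equation}\label{induction}
\begin{gathered}
\|F_{j+1}-F_j\|_\infty\le\|G_j-F_j\|_\infty+\kappa\delta_j,\qquad\|G_{j+1}-F_{j+1}\|_\infty\le\kappa\delta_j,\\
\nu\{X_{j+1}\ne X_j\}\le2^{-j}.
\end{gathered}
\end{equation}
These inequalities give $\|F_1\|_\infty\le R_0+1/8$ and $\|F_{j+1}-F_j\|_\infty\le3\cdot2^{-j}/8$ for $j\ge1$. All the gains below will therefore have norm at most $R$.

Suppose that $F_j$ and $G_j$ are given. By Lemmas \ref{improve} and \ref{realize} b), there is a gain $\widetilde G$ with $\|\widetilde G-G_j\|_\infty\le\kappa\delta_j$ such that $M=M_{\widetilde G}$ is $\delta_{j+1}$--loose and $M=\widetilde X\cdot M_{G_j}$, where $\nu\{\widetilde X\ne I\}<2^{-j-1}$.

By Lusin's theorem, $\widetilde G-F_j$ has a continuous restriction to compact sets $K_m\subset\mathcal U$ with $\mu(\mathcal U\setminus K_m)\to0$. Extend this restriction by zero outside $\mathcal U$, and then to $\Omega$ by Tietze's theorem. After a radial retraction we obtain continuous gains $F^m$ with
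\[
\|F^m-F_j\|_\infty\le\|\widetilde G-F_j\|_\infty,\qquad\mu\{F^m\ne\widetilde G\}\to0 .
\]
By Step 1, $M_{F^m}\to M$ in measure. Put $h_m=M_{F^m}^{-1}M$ wherever this matrix has $d\le\delta_{j+1}$, and $h_m=I$ elsewhere. The cocycles $M_{F^m}h_m$ satisfy the hypotheses of Theorem \ref{repair} with $\psi=\psi_R$. Thus, for large $m$,
\[
M_{F^m}h_mg_m=X^m\cdot M,\qquad d(h_mg_m)\le2\delta_{j+1}=\delta_j,\qquad\nu\{X^m\ne I\}\to0 .
\]
Fix $m$ so large that $\nu\{X^m\ne I\}<2^{-j-1}$ and, by Remark \ref{persist}, $X^m\cdot M$ is $\delta_{j+1}$--loose. Put $F_{j+1}=F^m$ and $X_{j+1}=X^m\widetilde XX_j$. Let $G_{j+1}$ be given by Lemma \ref{realize} b) for the gain $F^m$ and the correction $h_mg_m$. Then \eqref{induction} holds.

The sequences $F_j$ and $G_j$ converge uniformly to the same bounded continuous gain $F$, so $M_{G_j}\to M_F$ almost everywhere. By the Borel--Cantelli lemma, $X_j(y)$ is eventually equal to some $X(y)$ for almost every $y$. Hence $M_F=X\cdot N$.
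\end{proof}

\noindent\textit{Step 4: End of proof.}
The Lyapunov spectrum of \eqref{closed} is the union, with multiplicities, of the spectra on $\cC$ and on $\R^n/\cC$. By Lemma \ref{bundle}, the second does not depend on the gain. Given $\lambda_1,\dots,\lambda_r$, apply Proposition \ref{continuous} to
\[
N=\diag\big((\sgn\det M_0)\,e^{\lambda_1\tau},e^{\lambda_2\tau},\dots,e^{\lambda_r\tau}\big).
\]
The exponents of $M_F$ are $\lambda_i\int\tau\,d\nu$, so those of \eqref{closed} on $\cC$ are the $\lambda_i$. Together with Lemma \ref{spectrum}, this proves Theorem \ref{poles}.

In Theorem \ref{main}, both i) and ii) mean that $r=n$. In that case apply Proposition \ref{continuous} to $N(y)=\Phi_\Lambda(\tau(y),y)$. If $M_F=X\cdot N$, the formula
\[
X(\theta_ty)=\Phi_{A-BF}(t,y)X(y)\Phi_\Lambda(t,y)^{-1}
\]
is consistent at the returns to $Y$ and shows that $A-BF\sim\Lambda$. Moreover $\mu\{F\ne0\}<\eta$. This proves iii). Constant diagonal matrices $\Lambda$ give iii) $\Rightarrow$ iv). Finally, if $r<n$, an uncontrollable exponent belongs to every closed loop spectrum, so iv) fails. \qed

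\subsection{An example where no H\"older gain gives the reduction}
Let $\theta$ be the geodesic flow of a closed hyperbolic surface and $\mu$ the Liouville measure. Take $n=p=1$, $A=0$, and a smooth function $B$ that vanishes exactly on one closed orbit. By Theorem \ref{main}, there is a continuous gain with $-BF\sim-1$. This means that, almost surely,
\[
\int_0^t(1-BF)(\theta_s\omega)\,ds=\log|X(\theta_t\omega)|-\log|X(\omega)| .
\]
By Liv\v sic's theorem \cite{Livsic}, a H\"older function that is a measurable coboundary for this flow has integral zero over every closed orbit. But $1-BF=1$ on the chosen orbit. So no H\"older gain satisfies $-BF\sim-1$.

\subsection{An example of a UCC system where nonuniformity is unavoidable}
This example uses the classical link between dichotomies and rotation numbers \cite{Johnson}. Let $\theta$ be the horocycle flow of a closed hyperbolic surface, which is minimal and uniquely ergodic. Choose a small transversal disc $S$ such that $(y,t)\mapsto\theta_ty$ embeds $S\times[0,100]$. Let $\chi$ and $b$ be nonzero smooth functions with compact support in $S$ and $(0,1)$, respectively. Put
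\[
A=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad B(\theta_ty)=\chi(y)\,e^{tA}\big(b(t)e_1+b(t-1)e_2\big)\quad(y\in S,\ 0\le t\le2),
\]
and $B=0$ elsewhere. By minimality and compactness, every realization is UCC.

For a nonzero solution of any closed loop, $e^{-tA}x(t)$ is constant between passages through the box. During a passage it moves along two straight lines, so its argument changes by less than $2\pi$. The mean angular speed of $x$ is therefore at least $1-2\pi/100>0$.

Suppose that $\Sigma_U(A-BF,\omega)$ is disconnected for some continuous gain and some $\omega$. By minimality, \eqref{closed} then has a continuous invariant line field $\xi\colon\Omega\to\R P^1$ \cite{SS}. Its mean winding rate along the flow is positive, and it depends only on the homotopy class of $\xi$ \cite{Schwartzman}. Composing $\xi$ with the time $s$ map of the geodesic flow preserves this class and multiplies the rate by $e^{\pm s}$. So the rate is zero, a contradiction.

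Thus the uniform spectrum is connected for every continuous gain. Yet Theorem \ref{main} gives a continuous gain with $A-BF\sim\diag(-1,-2)$, and hence $\Sigma_{NU}=\{-2,-1\}$ almost surely. For this gain, $\varrho(X)$ is unbounded along almost every forward orbit.

\section{Conclusions and comments}
For integrable systems driven by an aperiodic ergodic flow, almost sure controllability allows a bounded continuous gain to prescribe the closed loop up to cohomology (Theorem \ref{main}). Without controllability, the uncontrollable exponents are the only restriction on the spectrum (Theorem \ref{poles}). The last example shows that, with continuous gains, the nonuniform notions are needed even for uniformly controllable systems. Three questions remain open.

\medskip
\noindent a) The first example excludes H\"older gains for the full reduction, but not for pole placement alone. When the flow and the coefficients are smooth and $r=n$, can a smooth gain assign any $n$ distinct Lyapunov exponents?

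\medskip
\noindent b) The proof gives no explicit bound for $\|F\|_\infty$. How does the least possible norm grow with the prescribed exponents?

\medskip
\noindent c) Our results concern one ergodic measure. Which families of spectra, indexed by all the ergodic measures of a compact flow, can be assigned by a single continuous gain?

\end{document}
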